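# Peeking at Drifting A/B Tests: The Exact Price of Optional Stopping for the Running Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

A/B tests are often stopped after a look at the data. The standard protection is a confidence sequence, and for a fixed parameter nothing weaker suffices. When treatment effects drift at random, however, the target is a latent running average, and no stopping rule can tell whether the current interval covers it. We ask how wide an interval must be to remain valid at every data-dependent stopping time. Under AR(1) drift with unknown long-run levels, the iterated-logarithm penalty applies only to the difference between the naive and Kalman smoother variances. A finite-sample valid interval attains this constant, and a matching lower bound covers all intervals and all response-adaptive designs. We then allow an arbitrary drift law. If the running effect stays within $L_t$ standard errors of its limit, the smallest possible penalty is $\sqrt{L_t^2+2\log\log t}-L_t$ standard errors. In particular, peeking defeats the ordinary $z$-interval whenever the running effect converges faster than $(\log\log t)/\sqrt t$, and at slower rates it can be asymptotically harmless. Sampling noise is Gaussian throughout.

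## 1 INTRODUCTION

Treatment effects in online experiments move over time, and experimenters watch the results as they arrive. Shao, Wei and Wang (2026) address both facts with a state-space model for the arm means. They estimate the running average treatment effect (ATE) $\bar\tau_t$ and show that a Kalman smoother lowers the asymptotic variance from $V_{\rm Naive}$ to $V_{\rm Smooth}$. They measure the harm of peeking by the probability that an interval ever misses $\bar\tau_t$.

To stop exactly at a miss, an experimenter would have to see the latent states. This raises a question: **how much harm can be done by someone who sees only the data?**

**Remark.** Coverage at all stopping times is equivalent to simultaneous coverage when the miss events are adapted to the data (Howard et al., 2021, Lemma 3; Choe and Ramdas, 2024). They are adapted for each value of a fixed parameter, and for each fixed path of effects. Under random latent drift they are not.

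One line of work builds confidence sequences for running means and effects (Howard et al., 2021; Ham et al., 2022; Waudby-Smith et al., 2024). For fixed parameters, iterated-logarithm penalties are unavoidable (Farrell, 1964; for recent results see Vovk and Wang, 2026, and Corenflos, 2026). Closest to our lower bounds is Kirichenko and Grünwald (2020), where the stopping rule may also depend on the parameter. Without drift, our formula reduces to the classical $\sqrt{2\log\log t}$.

A second line observes that posterior intervals remain calibrated under optional stopping when all unknowns are drawn from the prior (Edwards et al., 1963; Deng et al., 2016). That settles the case of known long-run levels, which Shao et al. set to zero. We require coverage at every value of the levels.

A third line injects noise to protect inference from selection (Dwork et al., 2015; Tian and Taylor, 2018). Here the drift plays that role, while also being part of the estimand. Our extremal drift builds on the Laplace process of Koufogiannis et al. (2015).

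**Contributions.** First, we show that the gap between the naive and smoother estimators is a martingale carrying all the error that a stopping rule can see. This gives finite-sample valid intervals under any Gaussian drift and any adaptive allocation. Second, for AR(1) drift we prove that the sharp iterated-logarithm constant is $V_{\rm Naive}-V_{\rm Smooth}$, whereas every confidence sequence pays $V_{\rm Naive}$. We also find the optimal allocation. Third, we determine the sharp trade-off between drift size and interval width over all drift laws, with no assumption of stationarity, mixing or normality on the drift.

## 2 NOTATION, PROBLEM STATEMENT, AND ASSUMPTIONS

In period $t$, a fraction $\pi_t$ of $n$ units is treated. The period mean of arm $d\in\{0,1\}$ is
$$\bar Y_{d,t}=\mu_t(d)+\sqrt{r_d(\pi_t)}\,e_{d,t},\qquad r_1(\pi)=\frac{\sigma_1^2}{n\pi},\quad r_0(\pi)=\frac{\sigma_0^2}{n(1-\pi)}.$$
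We write $\mu_t(d)=m_d+\xi_t(d)$. The *level* $m=(m_0,m_1)$ is fixed and unknown. The *drift* $\xi$ is a random process whose law does not depend on $m$.

**Example 1: AR(1) drift.** The arms are independent and $\xi_t(d)=\beta_d\xi_{t-1}(d)+\eta_{d,t}$, with $|\beta_d|<1$ and i.i.d. $\eta_{d,t}\sim\mathcal N(0,q_d)$, $q_d>0$. The initial state is fixed or stationary. The long-run variance is $s_d=q_d/(1-\beta_d)^2$.

**Example 2: Random-walk drift.** Take the same recursion with $\beta_d=1$ and $\xi_0(d)=0$.

**Target estimand.** With $\tau_t=\mu_t(1)-\mu_t(0)$, the running ATE is $\bar\tau_t=t^{-1}\sum_{s\le t}\tau_s$. We put $\tau_\infty=m_1-m_0$.

**Assumption 2.1** (Sampling noise). The $e_{d,t}$ are i.i.d. standard normal and independent of $\xi$. The $\sigma_d>0$ are known.

**Assumption 2.2** (Information and allocation). The filtration $\mathcal F_t$ is generated by the period means through time $t$ and a random seed independent of $(\xi,e)$. The propensity $\pi_t$ is $\mathcal F_{t-1}$-measurable and lies in $[\varepsilon,1-\varepsilon]$ for a fixed $\varepsilon>0$.

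With Gaussian units, the standardized within-period residuals can be included in the seed.

**Problem statement.** The *peeking error* of an adapted sequence of intervals $I_t$ is
$$\mathcal E_T(m)=\sup_{\nu\ge T}\mathbb P_m(\bar\tau_\nu\notin I_\nu),\qquad \mathcal E_\infty(m)=\lim_{T\to\infty}\mathcal E_T(m),$$
where $\nu$ ranges over almost surely finite $(\mathcal F_t)$-stopping times. The sequence is *peek-valid* if $\mathcal E_1(m)\le\alpha$ for every $m$. The intervals and the allocation may depend on the law of the drift but not on $m$. The stopping rule may depend on both. We seek the narrowest peek-valid intervals.

Throughout, $\ell_t=\log\log t$, and $Z$ is standard normal with density $\phi$ and upper $\alpha$-quantile $z_\alpha$. Let $\mathrm{cv}_\alpha(x)$ be the $(1-\alpha)$-quantile of $|Z+x|$. Then $\mathrm{cv}_\alpha(0)=z_{\alpha/2}$, and $\mathrm{cv}_\alpha(x)-x\to z_\alpha$ as $x\to\infty$.

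## 3 ESTIMATORS

### 3.1 Naive Time-Average Estimator

The naive estimator is $\hat\tau_t^{\rm Naive}=t^{-1}\sum_{s\le t}(\bar Y_{1,s}-\bar Y_{0,s})$. Its cumulative error $S_t=t(\hat\tau^{\rm Naive}_t-\bar\tau_t)$ is a sum of sampling errors. Let $V_{\rm Naive}(\pi)=r_0(\pi)+r_1(\pi)$. Under constant allocation we abbreviate this to $V$, and call $\hat\tau_t^{\rm Naive}\pm z_{\alpha/2}\sqrt{V/t}$ the *ordinary interval*.

### 3.2 Kalman Smoother and the Visible Error

Let $\hat\tau_t^{\rm Smooth}=\mathbb E_m[\bar\tau_t\mid\mathcal F_t]$. It depends on $m$, and we use it only in the analysis. Define
$$M_t=t(\hat\tau_t^{\rm Naive}-\hat\tau_t^{\rm Smooth}),\qquad H_t=t^2\,\mathrm{Var}(\bar\tau_t\mid\mathcal F_t),\qquad G_t=\sum_{s\le t}V_{\rm Naive}(\pi_s)-H_t .$$

**Proposition 3.1** (Visible and hidden error). *Let $\xi$ be any Gaussian process. Then $H_t$ and $G_t$ depend only on $\pi_1,\dots,\pi_t$ and the covariance of $\xi$, and*
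$$S_t\mid\mathcal F_t\sim\mathcal N(M_t,H_t).$$
*Moreover, $M_t=B(G_t)$ for a standard Brownian motion $B$ on an enlarged probability space.*

*Proof.* Each $\pi_s$ is a function of earlier data, so the likelihood of the states equals that of the fixed design with the realized propensities. Hence $(S_t,\bar Y_{0,t},\bar Y_{1,t})$ is Gaussian given $\mathcal F_{t-1}$, with covariance determined as stated. By induction,
$$S_t\mid\mathcal F_{t-1}\sim\mathcal N\big(M_{t-1},\,H_{t-1}+V_{\rm Naive}(\pi_t)\big).$$
Conditioning on the new means splits $S_t-M_{t-1}$ into the independent centered Gaussian parts $M_t-M_{t-1}$ and $S_t-M_t$. The second has variance $H_t$, so the first has the predictable variance $G_t-G_{t-1}$. Interpolating with independent Brownian bridges, and continuing independently after $G_\infty$ if it is finite, gives $B$. □

## 4 STUDY DESIGN AND STATISTICAL INFERENCE

### 4.1 Peek-Valid Intervals

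Only the visible error $M_t$ needs a time-uniform bound.

**Theorem 4.1** (Finite-sample validity). *Let $\xi$ be Gaussian.*

*(i) Let $0<\delta<\alpha$, and let $b$ satisfy $\mathbb P(|B(u)|\le b(u)\text{ for all }u\ge0)\ge1-\delta$. Under any allocation rule, the intervals*
$$\hat\tau_t^{\rm Naive}\pm\frac{\sqrt{H_t}}{t}\,\mathrm{cv}_{\alpha-\delta}\!\left(\frac{b(G_t)}{\sqrt{H_t}}\right)\tag{1}$$
*are peek-valid. When $H_t=0$, the half-width is read as $b(G_t)/t$.*

*(ii) Let the allocation be constant and $\alpha\le0.05$. At any stopping time with values in $[T_0,T]$, the ordinary interval misses with probability at most*
$$\alpha+\frac1{4V}\sum_{t\le T}\frac{G_t-G_{t-1}}{\max(t,T_0)}.\tag{2}$$

*Proof.* Let $p_t=\mathbb P(\bar\tau_t\notin I_t\mid\mathcal F_t)$. The miss probability at a stopping time $\nu$ is $\mathbb Ep_\nu$. In (i), with probability at least $1-\delta$ we have $|M_t|\le b(G_t)$ for all $t$, and then $p_t\le\alpha-\delta$ for all $t$. Part (ii) is proved in Appendix B.1. □

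**Remark** (Random walks). Under constant allocation with independent arms, let $K_d$ be the covariance of $(\xi_s(d))_{s\le t}$. Then
$$G_t=\sum_d r_d^2\,\mathbf 1^\top(K_d+r_dI)^{-1}\mathbf 1\le\sum_d r_d^2\,\mathbf 1^\top K_d^{-1}\mathbf 1.\tag{3}$$
In Example 2, $\mathbf 1^\top K_d^{-1}\mathbf 1=1/q_d$. The ordinary interval therefore has
$$\mathcal E_T\le\alpha+\frac{r_0^2/q_0+r_1^2/q_1}{4VT}.$$
It misses infinitely often with probability one, yet its peeking error tends to $\alpha$.

### 4.2 Optimal Width and Allocation under AR(1) Drift

The smoother variance of Shao et al. is $V_{\rm Smooth}=\sum_d r_ds_d/(r_d+s_d)$. Define
$$V_{\rm Peek}(\pi)=V_{\rm Naive}(\pi)-V_{\rm Smooth}(\pi)=\sum_d\frac{r_d(\pi)^2}{r_d(\pi)+s_d}.$$
Minima over $\pi$ are taken on $[\varepsilon,1-\varepsilon]$.

**Theorem 4.2** (The price of peeking is the gain from smoothing). *Consider Example 1.*

*(i) Under constant allocation, for every $z>z_\alpha$ the intervals (1) can be chosen with half-width*
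$$\frac{\sqrt{2V_{\rm Peek}\,\ell_t}+z\sqrt{V_{\rm Smooth}}+o(1)}{\sqrt t}.\tag{4}$$
*For $z<z_\alpha$, intervals centered at $\hat\tau_t^{\rm Naive}$ with half-width (4) are not peek-valid.*

*Now take any allocation rule, and intervals with any centers and half-width at most $c\sqrt{2\ell_t/t}$ for large $t$.*

*(ii) If $c^2<\min_\pi V_{\rm Peek}(\pi)$, then $\sup_m\mathcal E_\infty(m)=1$.*

*(iii) If $c^2<\min_\pi V_{\rm Naive}(\pi)$, then $\sup_m\mathbb P_m(\bar\tau_t\notin I_t\text{ for some }t)=1$.*

*Proof.* See Appendix B.2. The lower bounds draw the level at random and reveal it to the stopping rule one scale at a time. □

At the best allocation, (1) is thus asymptotically narrower than every confidence sequence that is valid at all levels.

**Remark** (Allocation). The function $V_{\rm Peek}$ is strictly convex. With $f_d=s_d/(s_d+r_d(\pi))$, an interior minimizer solves
$$\frac{\pi}{1-\pi}=\frac{\sigma_1\sqrt{1-f_1^2}}{\sigma_0\sqrt{1-f_0^2}}.$$
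The model-adjusted Neyman rule of Shao et al. has $f_d$ in place of $\sqrt{1-f_d^2}$, and it tends to the classical Neyman rule as $n\to\infty$. The present rule instead tends to shares proportional to $(\sigma_d^4/s_d)^{1/3}$.

### 4.3 Arbitrary Drift

We now drop the state-space model and restrict only the speed at which $\bar\tau_t$ approaches $\tau_\infty$. Fix a constant allocation, and let $L_t=\lambda\ell_t^{\gamma}$ with $\lambda>0$ and $\gamma\ge0$. Let $\mathcal D(L)$ contain every drift law for which
$$\limsup_{t\to\infty}\frac{|\bar\tau_t-\tau_\infty|}{L_t\sqrt{V/t}}\le1\quad\text{almost surely.}$$
Define
$$\theta_t=\sqrt{L_t^2+2\ell_t}-L_t,\qquad w_t=\mathrm{cv}_\alpha(\theta_t).$$
Thus $\theta_t\to\infty$ if $\gamma<1$, $\theta_t\to1/\lambda$ if $\gamma=1$, and $\theta_t\to0$ if $\gamma>1$.

**Theorem 4.3** (Sharp trade-off between drift and width). *Consider intervals of half-width $\kappa w_t\sqrt{V/t}$ for large $t$.*

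*(i) If $\kappa<1$, then $\sup_m\mathcal E_\infty(m)>\alpha$ for every law in $\mathcal D(L)$ and every choice of centers. The supremum equals one if $\gamma<1$.*

*(ii) If $\kappa>1$, there is a law in $\mathcal D(L)$ under which centering at $\hat\tau_t^{\rm Naive}$ gives $\mathcal E_\infty(m)<\alpha$ for all $m$. If $\gamma>1$, the ordinary interval has $\mathcal E_\infty=\alpha$ under this law.*

*Proof.* See Appendices B.3 and B.4. Both arguments rest on the identity $\theta_t^2/2+\theta_tL_t=\ell_t$. By time $t$ there have been about $\log t=e^{\ell_t}$ separate time scales. At each, the data reveal a bias of $\theta$ standard errors with probability at least about $e^{-\theta^2/2-\theta L_t}$. A wrapped Laplace drift attains this bound. □

For naive centers and deterministic widths, $\mathcal E_T(m)$ does not depend on $m$. The intervals in (ii) are therefore peek-valid after a finite burn-in.

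**Corollary 4.4** (Threshold for the ordinary interval). *For $L_t=\lambda\log\log t$, the ordinary interval satisfies*
$$\inf_{\mathcal D(L)}\mathcal E_\infty=\mathbb P\big(|Z+1/\lambda|>z_{\alpha/2}\big).$$
*In particular, if $\bar\tau_t-\tau_\infty=o\big((\log\log t)/\sqrt t\big)$ almost surely, then $\mathcal E_\infty=1$.*

*Proof.* Call the right side $\alpha'$, so that $\mathrm{cv}_{\alpha'}(1/\lambda)=z_{\alpha/2}$. Apply part (i) at error levels just below $\alpha'$ and part (ii) at error levels just above it. For the last claim, let $\lambda\downarrow0$. □

The threshold is of order $\log\log t$ standard errors, the square of the usual iterated-logarithm scale. Drift can therefore dominate the sampling noise and still fail to protect the ordinary interval.

## 5 EXTENSIONS AND DISCUSSIONS

### 5.1 Unknown Parameters and Misspecification

The intervals (1) do not involve the mean of the drift. By conditioning, they stay peek-valid when any process independent of $\xi$, $e$ and the seed is added to the arm means. This covers novelty curves, seasonal terms and non-Gaussian shocks, even if the stopping rule knows them.

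It is also safe to understate $q_d$. An AR(1) process with innovation variance $q_d$ is the sum of independent ones with variances $q_d'$ and $q_d-q_d'$.

### 5.2 Scope of the Guarantee

Coverage is averaged over the random drift. Conditional on its path, confidence sequences remain necessary. In particular, the narrower intervals do not give a sequential test of the null hypothesis that both arm means are constant and equal.

The stopping rule must have no outside information about $\xi$. Gaussian noise also matters, because under other noise laws the residuals can reveal part of the mean error. We do not treat that case, and Theorem 4.3 is proved only for constant allocation.

## 6 NUMERICAL ILLUSTRATION

We evaluate the formulas at the parameters of Shao et al.: $\beta_d=0.7$, $(q_0,q_1)=(0.01,0.015)$ and $(\sigma_0^2,\sigma_1^2)=(1,16)$. We take fixed initial states and $\pi=0.8$. No simulation is involved.

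For the ordinary 95% interval stopped between periods 10 and 200, (2), (3) and summation by parts bound the miss probability by $0.05+132/n$.

| Batch size $n$ | $V_{\rm Peek}/V_{\rm Naive}$ | Limiting width relative to a confidence sequence | Miss bound for the ordinary interval |
|---|---|---|---|
| 30 | 0.76 | 0.87 | uninformative |
| 300 | 0.25 | 0.50 | 0.49 |
| 3,000 | 0.034 | 0.18 | 0.094 |
| 30,000 | 0.0035 | 0.06 | 0.055 |

The limiting ratios are approached very slowly, since the second term of (4) matters at any practical horizon. The last column is a finite-sample bound. It shows that with large batches the ordinary interval is already nearly immune to peeking in this model.

## 7 CONCLUSION

For a latent running effect, validity at stopping times is strictly weaker than simultaneous coverage. Under AR(1) drift, the part of the variance that smoothing would remove if the levels were known is exactly the part exposed to peeking. Over all drift laws, the smallest penalty falls from $\sqrt{2\log\log t}$ to zero along the curve $\sqrt{L_t^2+2\log\log t}-L_t$. An experimenter who knows the drift's persistence and a lower bound on its variance can use (1) in place of a confidence sequence.

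# Supplementary Materials

## A USEFUL LEMMAS

We use two classical results.

- *Conditional Borel–Cantelli* (Hall and Heyde, 1980). If $E_k\in\mathcal K_{k+1}$ for a filtration $(\mathcal K_k)$ and $\sum_k\mathbb P(E_k\mid\mathcal K_k)=\infty$ a.s., then a.s. infinitely many $E_k$ occur.
- *Kolmogorov's test* (Itô and McKean, 1965). For positive increasing $\psi$, the probability that $|B(u)|\le\sqrt u\,\psi(u)$ for all large $u$ is one if $\int^\infty\psi e^{-\psi^2/2}\,du/u<\infty$, and zero otherwise.

**Lemma A.1** (Fatou equation; Sudderth, 1971). *Let $(\mathcal G_t)$ be a filtration, let $E_t$ be arbitrary events, and put $p_t=\mathbb P(E_t\mid\mathcal G_t)$. Then, over finite stopping times,*
$$\lim_{T\to\infty}\sup_{\nu\ge T}\mathbb P(E_\nu)=\mathbb E\limsup_t p_t.$$

*Proof.* We have $\mathbb P(E_\nu)=\mathbb Ep_\nu\le\mathbb E\sup_{t\ge T}p_t$, which gives one inequality. For the other, let $p^*=\limsup p_t$ and $\eta>0$. Stop at the first $t\ge T$ with $p_t\ge\mathbb E[p^*\mid\mathcal G_t]-\eta$. This time is finite by martingale convergence, and $\mathbb Ep_\nu\ge\mathbb Ep^*-\eta$. □

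For the lower bounds, let $t_k=(k!)^8$, so that $\ell_{t_k}\sim\log k$. Draw the level as a linear function of $\sum_k k^3U_k/\sqrt{t_k}$, where the $U_k$ are i.i.d. and independent of $\xi$, $e$ and the seed. Define
$$\mathcal K_k=\mathcal F_{t_k}\vee\sigma(U_j:j<k),\qquad \mathcal H_k=\mathcal K_k\vee\sigma(U_k),\qquad p_k'=\mathbb P(\bar\tau_{t_k}\notin I_{t_k}\mid\mathcal H_k).$$

**Lemma A.2** (Random level). *If a.s. $\mathbb P(p_k'>p\mid\mathcal K_k)\ge1/k$ for all large $k$, then $\limsup p'_k\ge p$ a.s. and $\sup_m\mathcal E_\infty(m)\ge p$.*

*Proof.* Since $\mathcal H_k\subset\mathcal K_{k+1}$, conditional Borel–Cantelli gives the first claim. By Lemma A.1, for any $T$ and $\eta>0$, some $(\mathcal H_k)$-stopping rule stops after time $T$ and misses with probability at least $p-\eta$.

Given all the $U_j$, this rule is a stopping time of the data. Hence $p-\eta\le\mathbb E\sup_{t\ge T}p_t$, where $p_t=\mathbb P_m(\bar\tau_t\notin I_t\mid\mathcal F_t)$ is computed at the drawn level. Let $T\to\infty$ and $\eta\to0$. Lemma A.1 gives $p\le\mathbb E\,\mathcal E_\infty(m)$. □

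**Lemma A.3** (Laplace-tilted normal). *Let $a\ge0$ and $f(z)\propto\exp(-z^2/2-a|z-x|)$.*

*(a) Under $f$, the variable $|z|$ is stochastically smaller than $|Z+a|$.*

*(b) Under the restriction of $f$ to a nondegenerate interval that meets $[-u,u]$, where $u\ge a$, the variable $|z|$ is stochastically smaller than $u+|Z|$.*

*Proof.* (a) By symmetry assume $x\ge0$. The ratio of $f(y)+f(-y)$ to $\phi(y)\cosh(ay)$ is constant on $[0,x]$ and decreasing beyond. The latter function is proportional to the density of $|Z+a|$, so the likelihood ratio is monotone.

(b) The mode of $f$ lies in $[-a,a]$. The restricted mode $z_0$ is its projection onto the closure of the interval, so $|z_0|\le u$. By strong log-concavity, the restricted density equals $\phi(z-z_0)$ times a function that is nonincreasing away from $z_0$ on each side. Thus $|z-z_0|$ is stochastically smaller than $|Z|$. □

## B DETAILED PROOFS

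### B.1 Proof of Theorem 4.1(ii)

Write $z=z_{\alpha/2}$, $x=M_t/\sqrt{Vt}$ and $h=H_t/(Vt)\le1$. Then $p_t=\mathbb P(|x+\sqrt hZ|>z)$.

If $|x|\le z$, this is at most $\Psi(x)=\mathbb P(|x+Z|>z)$. We have $\Psi(0)=\alpha$, $\Psi'(0)=0$ and
$$\Psi''(x)=(z-x)\phi(z-x)+(z+x)\phi(z+x)\le2\phi(1)<\tfrac12 .$$
So $p_t\le\alpha+x^2/4$. The same bound holds if $|x|>z$, because $\alpha+z^2/4\ge1$ for $\alpha\le0.05$.

Finally,
$$\frac{M_t^2}{\max(t,T_0)}-\sum_{s\le t}\frac{G_s-G_{s-1}}{\max(s,T_0)}$$
is a supermartingale starting at zero. Optional stopping gives (2). □

### B.2 Proof of Theorem 4.2

**Step 1: One-arm identities.** Fix an arm $d$. Let $K$ be the covariance of its drift through time $t$, and put
$$D=\mathrm{diag}\big(1/r_d(\pi_s)\big)_{s\le t},\qquad \Sigma=(K^{-1}+D)^{-1},\qquad a=1/s_d.$$
Given the data and $m_d$, the sum $\sum_{s\le t}\mu_s(d)$ is Gaussian with variance $h_d=\mathbf 1^\top\Sigma\mathbf 1$. Its mean is affine in $m_d$ with slope $c_d=\mathbf 1^\top\Sigma K^{-1}\mathbf 1$. The likelihood of $m_d$ is Gaussian with precision $J_d=\mathbf 1^\top(K+D^{-1})^{-1}\mathbf 1$.

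All bounds below are uniform over the propensities. The eigenvalues of $K+D^{-1}$ are bounded above and away from zero, so $J_d\asymp t$. The tridiagonal matrix $K^{-1}$ is diagonally dominant with margin at least $(1-|\beta_d|)^2/q_d$, so $\Sigma$ has bounded absolute row sums. Also, $K^{-1}\mathbf 1-a\mathbf 1$ is bounded and vanishes outside its first and last entries. With the Woodbury identity, these facts give
$$h_d=O(t),\qquad c_d=ah_d+O(1),\qquad J_d=at-a^2h_d+O(1).$$

Let $\bar\pi=t^{-1}\sum_{s\le t}\pi_s$. Since $1/r_d$ is affine in $\pi$, Cauchy–Schwarz gives
$$h_d\ge\frac{t^2}{\mathbf 1^\top(K^{-1}+D)\mathbf 1}=\frac{t}{a+1/r_d(\bar\pi)}+O(1).\tag{5}$$
The function $x\mapsto ax^2/(1-ax)$ increases on $[0,1/a)$, and $h_d/t$ stays away from $1/a$ for large $t$ because $J_d\asymp t$. Therefore
$$\sum_d\frac{c_d^2}{J_d}\ge t\,V_{\rm Peek}(\bar\pi)-O(1).\tag{6}$$

**Step 2: Part (i).** Under constant allocation, $(K^{-1}+D)\mathbf 1$ equals $(a+1/r_d)\mathbf 1$ outside two entries. Multiplying by $\mathbf 1^\top\Sigma$ shows that (5) is an equality up to $O(1)$. Hence
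$$H_t=tV_{\rm Smooth}+O(1),\qquad G_t=tV_{\rm Peek}+O(1).$$
For $z>z_\alpha$, choose $\delta$ with $z_{\alpha-\delta}=z$. With $u'=u+16$, set
$$b(u)^2=(u+1)(2\log\log u'+4\log\log\log u'+C).$$
By Kolmogorov's test, this boundary meets the condition of Theorem 4.1 when $C$ is large. Since $b(u)=\sqrt u\,(\sqrt{2\log\log u}+o(1))$, the half-width of (1) is (4).

Conversely, the test shows that $|B(u)|>\sqrt{2u\log\log u}$ for arbitrarily large $u$. Each such $u$ is within $O(1)$ of some $G_t$, and over that distance $B$ moves by $O(\sqrt{\log u})$ a.s. For half-width (4), Proposition 3.1 then gives $\limsup p_t\ge\mathbb P(Z>z)$. This exceeds $\alpha$ when $z<z_\alpha$, and Lemma A.1 applies.

**Step 3: Part (ii).** Take $m=\sum_kk^3U_k/\sqrt{t_k}$ with $U_k$ standard normal in $\mathbb R^2$. Put $t=t_k$ and $v_k=\sum_{j\ge k}j^6/t_j$. Then $tv_k\to\infty$ and $tv_{k+1}\to0$.

Given $\mathcal K_k$, the remaining level components and the states are jointly Gaussian, with independent arms. The conditional variance of $t\bar\tau_t$ is
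$$\sum_d\Big(h_d+\frac{c_d^2}{J_d+1/v_k}\Big).$$
Given $\mathcal H_k$, the same formula holds with $v_{k+1}$. That variance is $O(t)$, and its second term is $o(t)$.

Let $V^*=\min V_{\rm Peek}$. Subtracting the two variances and using (6), we find that $\mathbb E[\bar\tau_t\mid\mathcal H_k]$ is Gaussian given $\mathcal K_k$, with variance at least $(V^*-o(1))/t$.

Choose $c<c'<\sqrt{V^*}$. The center of $I_t$ is $\mathcal K_k$-measurable. Among intervals of a given length, a Gaussian law gives most mass to the one centered at its mean. So $\mathbb E[\bar\tau_t\mid\mathcal H_k]$ lies farther than $c'\sqrt{2\ell_t/t}$ from the center with $\mathcal K_k$-conditional probability at least
$$k^{-c'^2/V^*-o(1)}\ge1/k .$$
On that event, Chebyshev's inequality gives $p'_k\ge1-O(1/\ell_t)$. Lemma A.2 applies for every $p<1$.

**Step 4: Part (iii).** Add the whole drift path to $\mathcal K_k$ and $\mathcal H_k$. Then $h_d=0$, $c_d=t$ and $J_d=t/r_d(\bar\pi)$, so (6) holds with $V_{\rm Naive}$ in place of $V_{\rm Peek}$. Step 3 and conditional Borel–Cantelli give $\limsup p_k'=1$ a.s. By Lemma A.1, there are random times at which the miss probability is arbitrarily close to one. Some miss therefore occurs almost surely under the random level. □

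### B.3 Proof of Theorem 4.3(i)

Rescale so that $V=1$, and write $\bar\xi_t=\bar\tau_t-\tau_\infty$. The data are equivalent to
$$Y_s=\bar Y_{1,s}-\bar Y_{0,s}=\tau_s+\Delta_s,\qquad Y_s'=r_0\bar Y_{1,s}+r_1\bar Y_{0,s}.$$
The $\Delta_s$ are i.i.d. standard normal and independent of the noise in $Y'$. Put $Z_t=S_t/\sqrt t$. We use levels $(m_0,m_1)=(-r_0,r_1)\,\tau_\infty$, which do not affect $Y'$.

**Step 1: Constants.** For small $\eta>0$, define
$$A=(1+2\eta)L_{t_k},\qquad \Theta(x)=\sqrt{x^2+2(1-\eta)\log k}-x .$$
Rationalizing the square roots gives $\liminf_k\Theta(A)/\theta_{t_k}\ge(1-\eta)/(1+2\eta)$. We can therefore fix $\eta$, a number $p>\alpha$ and $\delta>0$ such that, for large $k$,
$$\mathbb P\big(|Z+\Theta(A)|>\kappa w_{t_k}\big)\ge p+2\delta.\tag{7}$$
For $\gamma\ge1$ this follows by continuity, since $\theta_t$ converges and $\kappa<1$. For $\gamma<1$ we have $w_t\sim\theta_t\to\infty$, so any $p<1$ works. Fix $C$ with $\mathbb P(|Z|>C)\le\delta$.

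**Step 2: A sure envelope.** Let $E$ be the event that $\sqrt t|\bar\xi_t|\le(1+\eta)L_t$ for all $t\ge T$. Its probability tends to one as $T\to\infty$. Conditioning on $E$ preserves our assumptions. The original peeking error is at least $\mathbb P(E)$ times the peeking error under the conditioned law. It thus suffices to prove $\sup_m\mathcal E_\infty(m)\ge p$ when $E$ holds surely.

**Step 3: Conditional law of the error.** Take $\tau_\infty=\sum_jj^3U_j/\sqrt{t_j}$ with $U_j$ uniform on $[-1,1]$. At $t=t_k$, put
$$\zeta=\sqrt t\Big(\bar\xi_t+\sum_{j>k}j^3U_j/\sqrt{t_j}\Big),\qquad W=\zeta+Z_t,\qquad X=k^3U_k+W.$$
The tail sum contributes $O(1/k)$ to $\zeta$, so $|\zeta|\le A$ for large $k$. The variable $X$ is $\mathcal K_k$-measurable, and $W$ is $\mathcal H_k$-measurable. A miss is the event $|Z_t-y|>\kappa w_t$, for a $\mathcal K_k$-measurable offset $y$.

Let $\mathcal O$ be generated by $X$, the drift, the seed, the $U_j$ with $j\ne k$, the noise in $Y'$, and the residuals $\Delta_s-Z_t/\sqrt t$ for $s\le t$. Then $\mathcal O\supset\mathcal K_k$, and $\zeta$ is $\mathcal O$-measurable. A Gaussian sample mean is independent of its residuals. Hence, given $\mathcal O$, the density of $Z_t$ is
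$$\rho\,\phi(z)\,\mathbf 1\{|X-\zeta-z|\le k^3\},\tag{8}$$
with a normalizing factor $\rho\ge1$.

Since $\mathbb P(|X|>k^3-k)=O(k^{-2})$, almost surely $|X|\le k^3-k$ for all large $k$. We work on this $\mathcal K_k$-measurable event.

**Step 4: Choice of direction.** Let $a\in[-A,A]$ be a median of $\zeta$ given $\mathcal K_k$, and put $\theta_\pm=\Theta(A\mp a)$. Convexity of $\Theta$ gives
$$(\theta_+-y)+(\theta_-+y)\ge2\Theta(A).$$
One of the two terms is at least $\Theta(A)$, and which one is determined by $\mathcal K_k$. We treat $\theta_+-y\ge\Theta(A)$. The other case is its mirror image.

**Step 5: Exponential tilting.** Write $\theta=\theta_+$, and define the $\mathcal H_k$-measurable weight
$$\omega=\exp\big(\theta(W-a)-\theta^2/2\big)\,\mathbf 1\{|W-\theta|\le A+C\}.$$
Since $\theta^2/2+\theta(A-a)=(1-\eta)\log k$ and $\theta\le\sqrt{2\log k}$, we have $\omega\le k^{1-\eta+o(1)}$.

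For large $k$, $|W|\le k$ wherever $\omega>0$, so the indicator in (8) equals one there. The weight turns $\phi(z)$ into $e^{\theta(\zeta-a)}\phi(z-\theta)$, and its own indicator equals one whenever $|z-\theta|\le C$. By (7),
$$\mathbb E\big[\omega(\mathbf 1_{\rm miss}-p)\mid\mathcal O\big]\ge e^{\theta(\zeta-a)}\big(2\delta-\mathbb P(|Z|>C)\big)\ge\delta\,\mathbf 1\{\zeta\ge a\}.$$
Conditioning on $\mathcal K_k$ yields
$$\delta/2\le\mathbb E\big[\omega(p_k'-p)\mid\mathcal K_k\big]\le k^{1-\eta+o(1)}\,\mathbb P(p_k'>p\mid\mathcal K_k).$$
Lemma A.2 completes the proof. □

### B.4 Proof of Theorem 4.3(ii)

Keep the notation $Y,Y',Z_t,\bar\xi_t$, and take $V=1$ and $m=0$. Fix $g>1$, to be chosen close to one. Block $k$ consists of the $t$ with $g^k\le\sqrt t<g^{k+1}$.

Let $\tilde L_k$ and $\tilde\theta_k$ be $L_t$ and $\theta_t$ with $\log k$ in place of $\ell_t$. On block $k$ we have $L_t\sim\tilde L_k$ and $\theta_t\sim\tilde\theta_k$, and
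$$\tilde\theta_k^2/2+\tilde\theta_k\tilde L_k=\log k.\tag{9}$$
Set
$$\vartheta_k=g^3\tilde\theta_k,\qquad b_k=g^{-k}/\vartheta_k,\qquad c_k=g^{-k-2}\tilde L_k .$$
For $k\ge k_0$, both $b_k$ and $c_k$ decrease, and $c_k/b_k=g\tilde\theta_k\tilde L_k\ge1$. All indices below are at least $k_0$.

**Step 1: The drift.** Let the $J_k$ be independent, equal to zero with probability $(b_{k+1}/b_k)^2$ and otherwise Laplace with scale $b_k$. The characteristic function of $J_k$ is $(1+b_{k+1}^2u^2)/(1+b_k^2u^2)$. Hence $R_k=\sum_{j\ge k}J_j$ is Laplace with scale $b_k$ and independent of $(J_j)_{j<k}$. This is the coupling of Koufogiannis et al. (2015).

To confine it to the envelope, we wrap it:
$$R_k=\Lambda_k+2c_kQ_k,\qquad \Lambda_k\in[-c_k,c_k),\quad Q_k\in\mathbb Z.$$
Let $\bar\xi_t$ move linearly from $\Lambda_{k-1}$ to $\Lambda_k$ across block $k>k_0$, and equal $\Lambda_{k_0}$ before that. Define
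$$\tau_t=t\bar\xi_t-(t-1)\bar\xi_{t-1},\qquad(\xi_t(0),\xi_t(1))=(-r_0,r_1)\,\tau_t .$$
Then $Y'$ is pure noise. On block $k$ we have $\sqrt t|\bar\xi_t|\le g^{k+1}c_{k-1}=\tilde L_{k-1}$, so this law belongs to $\mathcal D(L)$.

**Step 2: The posterior.** During block $k$, give the stopping rule the extra information
$$\mathcal A_k=\sigma(J_j,\ j<k;\ Q_j,\ j\le k).$$
This can only increase the peeking error. Let $p_t$ be the conditional miss probability in the enlarged filtration.

For $j\le k$, the difference $\Lambda_j-R_k$ is $\mathcal A_k$-measurable. Hence so is $\tau_s-R_k$ for every $s$ up to the end of block $k$. After subtracting known quantities, $Y_1,\dots,Y_t$ are therefore i.i.d. $\mathcal N(R_k,1)$ observations of $R_k$.

Given $\mathcal A_k$, the law of $R_k$ is its Laplace law restricted to the interval on which all $Q_j$, $j\le k$, keep their values. So the posterior density of $Z_t$ is proportional to
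$$\exp(-z^2/2-a|z-x|)\,\mathbf 1_D(z),\qquad a=\frac1{b_k\sqrt t}\le\vartheta_k,\tag{10}$$
for a known point $x$ and a known interval $D$. Moreover,
$$D\supset(Z_t-d_k,\,Z_t+d_k),\qquad d_k=g^k\min_{j\le k}(c_j-|\Lambda_j|).$$

**Step 3: Two tail bounds.** The event $c_j-|\Lambda_j|\le v$ says that $R_j$ is within $v$ of an odd multiple of $c_j$. Summing the Laplace density over these multiples bounds its probability by $3(v/b_j)e^{(v-c_j)/b_j}$.

Take $v=yg^{-k}$, so that $v/b_j\le y\vartheta_k$ for $j\le k$. Consecutive terms of the sequence $b_j^{-1}e^{-c_j/b_j}$ have ratio tending to $g>1$, so its sum up to $k$ is at most a constant times its last term. Thus
$$\mathbb P(d_k\le y)\le Cy\vartheta_k\exp\big(y\vartheta_k-g\tilde\theta_k\tilde L_k\big).\tag{11}$$
Let $Z_k^*$ be the maximum of $|Z_t|$ over block $k$. It is independent of $d_k$, and the Gaussian maximal inequality gives
$$\mathbb P(Z_k^*\ge y)\le2e^{-y^2/(2g^2)}.\tag{12}$$

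**Step 4: The case $\gamma<1$.** Put $u_k=g^2\vartheta_k$. Split according to $y=\lfloor d_k\rfloor$ and use (11) and (12):
$$\mathbb P(Z_k^*\ge u_k+d_k)\le2C\vartheta_k\,e^{\vartheta_k-g^2\vartheta_k^2/2-g\tilde\theta_k\tilde L_k}\sum_{y\ge0}(y+1)e^{-y^2/(2g^2)}.$$
By (9) and $\vartheta_k=O(\sqrt{\log k})$, this is at most $k^{-g+o(1)}$, which is summable. So almost surely, for all large $k$, the interval $D$ meets $[-u_k,u_k]$ throughout block $k$.

If $g^5<\kappa$, Lemma A.3(b) gives
$$p_t\le\mathbb P\big(|Z|>\kappa w_t-g^5\tilde\theta_k\big)\to0.$$
By Lemma A.1, $\mathcal E_\infty=0$.

**Step 5: The case $\gamma\ge1$.** Now $\tilde\theta_k$ has a finite limit $\theta_\infty$, and $\tilde\theta_k\tilde L_k=\log k-O(1)$. Put $y_k=(\log k)^{2/3}$. By (11) and (12), the events $d_k\le y_k$ and $Z_k^*\ge y_k/2$ have summable probabilities. So almost surely $D\supset(-y_k/2,y_k/2)$ throughout every late block.

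By Lemma A.3(a), the unrestricted density in (10) then gives $D$ mass $1-o(1)$, and
$$\limsup_tp_t\le\mathbb P\big(|Z+g^3\theta_\infty|>\kappa\,\mathrm{cv}_\alpha(\theta_\infty)\big).$$
For $\kappa>1$ and $g$ close to one, the right side is below $\alpha$. Lemma A.1 gives $\mathcal E_\infty<\alpha$.

If $\gamma>1$, then $\theta_\infty=0$, and the same argument gives $\mathcal E_\infty\le\alpha$ for the ordinary interval. Deterministic stopping times give equality. □
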